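# Only Cycles Matter: The Human-Label Cost of Alignment with Biased AI Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Human preference data often come from a response generator that the analyst does not know. Existing methods that use such data to correct an AI judge pay the product of the judge's bias and the error of an estimated density ratio. We determine which part of this cost is necessary for Identity Preference Optimization, without a Bradley–Terry assumption.

The bias of a judge splits into a response-wise part and a cyclic part. If the policy class contains the optimal policy, the response-wise part costs nothing, however large or complex it is. A least-squares method with three judge calls per human label has regret $O(v/n+\kappa^2\omega^2)$, and this rate is minimax optimal. Here $n$ counts human labels, $v$ is the policy complexity, $\kappa$ is the operator norm of the cyclic part, and $\omega$ is the error of the fitted generator.

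Our main theorem treats an unknown generator and an arbitrary class of cyclic biases. For every prompt law and reference policy, the number of human labels needed is polynomially equivalent to the metric entropy of that class in the cut norm. For procedures that tolerate a small fraction of corrupted records, the dependence on the entropy is linear. A companion theorem characterizes win-rate estimation for every pair of generator and bias classes.

*Keywords:* Preference learning; LLM-as-a-Judge; Intransitivity; Cut norm; Sample complexity.

## 1 Introduction

An AI judge can label any number of response pairs, but its preferences differ systematically from those of people. A small human sample can be used to correct it. The difficulty is that human comparisons are usually inherited from other projects. Their responses were written by people or earlier models, so they do not follow the law of the policy being aligned.

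Xia et al. (2026) formulated this problem and proposed debiased versions of DPO and IPO. Both add to the AI objective a human residual, reweighted by an estimated density ratio. The bound for their debiased IPO (DIPO) contains the product of the density-ratio error and the judge's bias. A product of this kind also appears in doubly robust alignment (E. Xu et al., 2025). In applications, neither factor need vanish. The judge is a fixed model, and an unknown text generator is hard to learn from a small sample.

General semiparametric theory does not settle what is then possible. A product of $L^2$ errors cannot be improved when those errors are all that is known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Sharper rates exist under smoothness (Robins et al., 2008), and for learners with separate approximation and estimation budgets (Gu et al., 2026; Hu and Simchi-Levi, 2026). These rates vanish only if some nuisance function is well approximated in $L^2$, and their lower bounds concern specific or least favorable classes. Recent work on preference data studies efficient estimation (Frauen et al., 2026), bias–variance tradeoffs (Frankel et al., 2026) and identifiability of parametric judge biases (J. Xu et al., 2026).

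We ask: *for which biases can the human-optimal policy be learned without knowing the generator of the human data, and how many human labels does this take?* Our answer has three parts.

- **Only the cyclic part of the bias matters.** Triangle-corrected IPO replaces the judge's full error in the product remainder by the operator norm of its cyclic part. Its rate is minimax optimal, even among procedures with unlimited AI feedback (Theorems 1 and 2).
- **The price of an unknown generator is a cut-norm entropy.** Theorem 3, our main result, gives upper and lower bounds for every class of cyclic biases. It assumes no convexity, smoothness or sparsity.
- **Partial knowledge of the generator is measured by a mutual entropy.** Theorem 4 characterizes win-rate estimation for every pair of generator and bias classes. The cost can be dimension-free when neither class is learnable.

We build on several earlier ideas. The split into scores and cycles is that of HodgeRank (Jiang et al., 2011), and the cut norm is due to Frieze and Kannan (1999). Our characterizations have the form of those for distribution-specific learning (Benedek and Itai, 1991). The closest are the dual-norm entropy of Hu et al. (2022) and the mutual dimensions of Hu and Peale (2023). Those works learn a function from direct observations. In our problem the observations are confounded, and we show that choosing between just two policies is about as hard as learning the whole bias in cut norm.

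Section 2 gives the setting and Section 3 the methods. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Preference Data

Prompts and responses lie in finite sets $\mathcal X$ and $\mathcal Y$. No constant below depends on their sizes. The reference policy $\pi_0$ also generates the AI-labeled pairs. Let $Q$ be the law of $U=(X,Y_1,Y_2)$ when $X\sim\mathbb P_X$ and $Y_1,Y_2$ are independent draws from $\pi_0(\cdot\mid X)$. We write $Q[\cdot]$ for expectation under $Q$.

A *preference function* is a map $g$ into $[0,1]$ with $g(x,y_2,y_1)=1-g(x,y_1,y_2)$. Humans have preference function $g$, the judge has $\tilde g$, and the *bias* is $g-\tilde g$.

The human data use the same prompt law and the generator $\mu(x,y)\pi_0(y\mid x)$. Fix $W>1$. We call $\mu$ *admissible* if $\mu\pi_0$ is a policy and $W^{-1}\le\mu\le W$. Write
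$$(a\otimes a')(x,y_1,y_2)=a(x,y_1)\,a'(x,y_2).$$
The human sample consists of $n$ independent records $(U_i,Z_i)$, where $U_i$ has density $p=\mu\otimes\mu$ relative to $Q$ and $Z_i\sim\mathrm{Bernoulli}\{g(U_i)\}$. Let $\mathcal P_W$ be the set of densities arising from admissible ratios. Sample averages are written $\mathbb E_n$.

For functions of $(x,y)$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb P_X\otimes\pi_0)$. Such a function is *centered* if its $\pi_0$-mean is zero at every prompt. A *kernel* is a function $k$ of $(x,y_1,y_2)$. Define
$$k[s](x,y)=\mathbb E_{Y'\sim\pi_0(\cdot\mid x)}\,k(x,y,Y')s(x,Y'),\qquad Sk=k[1],\qquad \nabla s=s\otimes1-1\otimes s .$$

### 2.2 Preference-Based Alignment

IPO (Azar et al., 2024) maximizes
$$\mathbb P(\pi\succ\pi_0)-\beta D_{\rm KL}(\pi\|\pi_0),$$
where $\beta>0$ is fixed and the divergence is averaged over prompts. The objective depends on $g$ only through its *score* $r_g=Sg-\tfrac12$, which is centered and bounded by $1/2$. Put $\pi_r\propto\pi_0\exp(r/\beta)$. When the score is $r$, the optimal policy is $\pi_r$, and the regret of $\pi$ is
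$$\mathrm{Reg}_r(\pi)=\beta D_{\rm KL}(\pi\|\pi_r).$$
We drop the subscript when $r=r_g$. Throughout, $c$ and $C$ denote positive constants that depend only on $W$ and $\beta$.

### 2.3 Cycles and the Cut Norm

Every antisymmetric kernel $b$ splits as $b=\nabla Sb+b^\circ$, where
$$b^\circ(x,y_1,y_2)=\mathbb E_{Y_3\sim\pi_0(\cdot\mid x)}\{b(x,y_1,y_2)+b(x,y_2,Y_3)+b(x,Y_3,y_1)\}.$$
The *response-wise part* $\nabla Sb$ gives each response a bonus that does not depend on its opponent. The *cyclic part* $b^\circ$ satisfies $Sb^\circ=0$. We call $b$ cyclic if $b=b^\circ$. Adding a cyclic kernel to $g$ leaves the optimal policy unchanged.

Let $\mathcal F$ be the convex hull of $\{a\otimes a':|a|,|a'|\le1\}$. This set is symmetric, is closed under products, and contains $1$ and $p/W^2$ for each $p\in\mathcal P_W$. The *cut norm* is
$$\|k\|_\square=\max_{f\in\mathcal F}Q[fk].$$
It equals the average over prompts of the cut norm at each prompt. It is at most $Q[|k|]$ and can be far smaller.

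## 3 Debiasing Methods

### 3.1 Triangle-Corrected IPO

The first method uses the judge to remove cycles from the human labels. Let $\{\pi_r:r\in\mathcal R\}$ be the policy class. Let $\hat\mu$, with values in $[W^{-1},W]$, be fitted on independent data. The choice $\hat\mu=1$ is allowed.

**Algorithm 1 (Triangle-corrected IPO).**

1. For each human record, draw a third response $Y_3\sim\pi_0(\cdot\mid X)$.
2. Obtain judge labels $\hat Z_{12},\hat Z_{13},\hat Z_{23}$ for the three pairs, and set
$$T=Z-\hat Z_{12}+\hat Z_{13}-\hat Z_{23}.$$
3. Return $\pi_{\hat r}$, where $\hat r$ minimizes $\mathbb E_n[(T-\nabla r)^2/(\hat\mu\otimes\hat\mu)]$ over $\mathcal R$.

Since $\nabla r=\beta\nabla\log(\pi_r/\pi_0)$, the last step is a squared-loss fit of policy log-ratios, as in sampled IPO. The method rests on the identity
$$\mathbb E[T\mid U]=g-\tilde g+\nabla S\tilde g=\nabla r_g+(g-\tilde g)^\circ. \tag{1}$$

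### 3.2 Sequential Reweighting

When the cyclic bias is large, it must be corrected using the human data. Suppose $Q$ is known, $p$ lies in a compact set $\mathcal P\subset\mathcal P_W$, and $g$ lies in a compact set $\mathcal M$ of preference functions. The second method estimates $Q[fg]$ for $f\in\mathcal F$.

For a kernel $\phi$, define the seminorm
$$|k|_\phi=\max_{g'\in\mathcal M}|Q[\phi kg']|.$$
Given a resolution $\delta$, fix in advance two sets for each $\phi$ and $j\ge0$:

- a smallest set $\mathcal P_{\phi,j}\subset\mathcal P$ that comes within $4\cdot2^j\delta$ of every member of $\mathcal P$ in this seminorm;
- a set $\mathcal M_{\phi,j}\subset\mathcal M$ containing one maximizer in the definition of $|p'-p''|_\phi$ for each pair $p',p''\in\mathcal P_{\phi,j}$.

**Algorithm 2 (Sequential reweighting).**

1. Set $\phi_0=f$.
2. For $j=0,\dots,J-1$, choose $\hat p_j\in\mathcal P_{\phi_j,j}$ to minimize
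$$\max_{g'\in\mathcal M_{\phi_j,j}}\big|\mathbb E_n[\phi_jg']-Q[\phi_j\hat p_jg']\big|,$$
and set $\phi_{j+1}=\phi_j(1-\hat p_j/W^2)$.
3. Return $\hat\theta(f)=W^{-2}\sum_{j<J}\mathbb E_n[\phi_jZ]$.

Each stage is a minimum-distance fit in the manner of Yatracos (1985). If every $\hat p_j$ equaled $p$, the weights would form the Neumann series for $f/p$. The method instead uses a different fit in each factor, and none of the fits needs to be close to $p$ in $L^2$.

## 4 Theoretical Properties

### 4.1 Theoretical Results for Triangle-Corrected IPO

**Assumption 1 (Coverage).** The ratio $\mu$ is admissible.

**Assumption 2 (Policy realizability).** The class $\mathcal R$ consists of at most $e^v$ centered functions bounded by $1/2$, where $v\ge\log2$, and it contains $r_g$.

Assumption 2 says that the optimal policy is in the class, as Xia et al. (2026) also assume for DIPO. It places no model on pairwise preferences. Their analysis allows unbounded weights and Rademacher complexity bounds, whereas we use bounded ratios and finite classes.

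Let $\kappa_x$ be the operator norm of $(g-\tilde g)^\circ$ on $L^2\{\pi_0(\cdot\mid x)\}$. Let $\omega_x$ be the norm of $\mu/\hat\mu-1$ in the same space.

**Theorem 1 (Regret bound).** Under Assumptions 1 and 2, for every $t\ge1$, with probability at least $1-e^{-t}$,
$$\mathrm{Reg}(\pi_{\hat r})\le C\Big\{\frac{v+t}{n}+\mathbb E[\kappa_X^2\omega_X^2]\Big\}.$$

**Theorem 2 (Minimax optimality).** Let $n\ge1$, $v\ge\log2$, $0\le\kappa\le1/4$ and $0\le\omega\le1-W^{-1}$. There exist $Q,\mathcal R,\tilde g,\hat\mu$ such that every procedure, even one that knows them all, satisfies
$$\sup\mathbb E\,\mathrm{Reg}(\hat\pi)\ge c\Big\{\min\Big(1,\frac vn\Big)+\kappa^2\omega^2\Big\}.$$
The supremum is over $(\mu,g)$ satisfying Assumptions 1 and 2 with $\kappa_x\le\kappa$ and $\omega_x\le\omega$ for all $x$.

On this class, Pinsker's inequality turns Theorem 1 into a win-rate gap of order $\sqrt{v/n}+\kappa\omega$. The norm $\kappa_x$ never exceeds the $L^2$ error of the judge at $x$, and it can be zero when that error is of constant order.

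DIPO itself does not have this property. Take two equiprobable responses, $g=1/2$, $\tilde g=1/2+\nabla s$ with $s$ centered, $\mu=1\pm\omega$ and $\hat\mu=1$. The population DIPO objective is then the IPO objective for the false score $\omega^2s$, although $\kappa=0$.

### 4.2 Policy Learning with an Unknown Generator

If the generator is known, Theorem 1 gives regret $\epsilon$ from $O(v/\epsilon)$ human labels, whatever the bias. We now determine the cost of knowing only that $\mu$ is admissible.

A *working model* $\mathcal G$ is a set of at most $e^v$ kernels $\gamma$ with $\gamma-1/2$ antisymmetric, where $v\ge\log2$. Its members may be different judges or recalibrations of one judge. Given a residual class $\mathcal B$, we suppose that
$$g\in\mathcal G+\mathcal B. \tag{2}$$
For example, under Assumption 2 the statement $(g-\tilde g)^\circ\in\mathcal B$ gives (2) with
$$\mathcal G=\{\tfrac12+\nabla r+(\tilde g-\tfrac12)^\circ:r\in\mathcal R\}.$$
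Procedures know $Q$, $\mathcal G$ and $\mathcal B$. This represents unlimited access to prompts, the reference policy and the judge.

A sample is *$\eta$-contaminated* if an adversary, after seeing it, has replaced at most $\eta n$ records. Ordinary sampling is the case $\eta=0$.

Let $n_{\rm learn}(\epsilon,\eta)$ be the least $n\ge1$ with the following property. For every working model, some procedure attains regret at most $\epsilon$ with probability at least $3/4$ from an $\eta$-contaminated sample of size $n$. It must do so for every admissible $\mu$ and every preference function satisfying (2).

Finally, let $H(\delta)$ be the logarithm of the largest number of members of $\mathcal B$ whose pairwise cut distances are at least $\delta$.

**Theorem 3 (The price of an unknown generator).** Fix any $\mathbb P_X$ and $\pi_0$. Let $\mathcal B$ be any nonempty compact set of cyclic kernels bounded by $1/6$.

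(i) For $0<\epsilon\le1/2$ and $0\le\eta\le c\epsilon$,
$$n_{\rm learn}(\epsilon,\eta)\le\epsilon^{-C}\{v+H(\epsilon^C)\}.$$

(ii) For $0<\delta\le1$ and $0\le\eta\le1$,
$$n_{\rm learn}(c\delta^6,\eta)\ge c\max\big\{\delta^2\sqrt{H(\delta)},\ \eta^2\delta^4H(\delta)\big\}.$$
This holds already for working models with two members.

Consider a family of problems with fixed $W,\beta,v$ and growing prompt and response sets. By Theorem 3, it can be learned to every accuracy from a bounded number of human labels **if and only if** its cut entropies stay bounded at every scale. With $\eta=c\epsilon$, both bounds are linear in the entropy:
$$c\,\epsilon^3H(C\epsilon^{1/6})\le n_{\rm learn}(\epsilon,c\epsilon)\le\epsilon^{-C}\{v+H(\epsilon^C)\}.$$
Adaptive contamination has a similar effect in mean testing, where it raises a square-root dependence on dimension to a linear one (Canonne et al., 2023).

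No member of $\mathcal B$ changes the optimal policy, and the lower bound involves only two candidate policies. The difficulty comes from the unknown generator, which can correlate with the cycles so that they appear in the data as a genuine difference in scores.

The worst case over $\mathcal G$ is part of the statement. It plays the role of the parametric submodels in efficiency theory, and a particular working model can be easier. The bound $1/6$ only keeps probabilities in $[0,1]$ in the lower-bound construction.

### 4.3 Win-Rate Estimation for Arbitrary Generator Classes

Now let $p$ lie in a known class $\mathcal P$, and let $\mathcal B$ contain general antisymmetric kernels. Call $(p_i,b_i)_{i\le M}$ a *$\delta$-monotone family for $f$* if
$$Q[f(p_i-p_j)(b_i-b_j)]\ge\delta\qquad\text{for all }i\ne j. \tag{3}$$
Let $M(\delta;\mathcal P,\mathcal B)$ be the largest size of such a family in $\mathcal P\times\mathcal B$, over all $f\in\mathcal F$. The *mutual entropy* is $D(\delta)=\log M(\delta;\mathcal P,\mathcal B)$. It counts the ways in which generator and bias can vary together.

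Define $n_{\rm eval}(\epsilon,\eta)$ like $n_{\rm learn}$, with two changes. The density $p$ ranges over $\mathcal P$. The task is to estimate $\mathbb P(\pi\succ\pi')$ within $\epsilon$ for any given policies $\pi,\pi'\le3\pi_0$.

**Theorem 4 (Characterization of win-rate estimation).** Fix any $\mathbb P_X$ and $\pi_0$. Let $\mathcal P\subset\mathcal P_W$ be nonempty and compact, and let $\mathcal B$ be a nonempty compact set of antisymmetric kernels bounded by $1/6$. In the respective parameter ranges of Theorem 3,
$$n_{\rm eval}(\epsilon,\eta)\le\epsilon^{-C}\{v+D(\epsilon^C)\},\qquad n_{\rm eval}(c\delta,\eta)\ge c\max\big\{\delta^2\sqrt{D(\delta)},\ \eta^2\delta^4D(\delta)\big\}.$$

The mutual entropy is small if either class has small $L^2$ entropy, which is the familiar situation of double robustness. Example 3 shows that it can also be small when both classes are large.

## 5 Examples

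**Example 1 (Response-wise bias on any link scale).** Let $\sigma$ be a continuous, strictly increasing link with $\sigma(-t)=1-\sigma(t)$, such as the logistic function. Consider the recalibrations
$$\gamma_s=\sigma\{\sigma^{-1}(\tilde g)+\nabla s\}.$$
The function $s$ is arbitrary and may encode length, style or self-preference. If $\gamma_s$ and $\gamma_{s'}$ have the same score, then
$$Q[(\gamma_s-\gamma_{s'})\nabla(s-s')]=2\langle S\gamma_s-S\gamma_{s'},\,s-s'\rangle=0.$$
The integrand is positive wherever $\gamma_s\ne\gamma_{s'}$, so the two agree almost surely. Hence the recalibrations with scores in $\mathcal R$ form a working model of size at most $e^v$. The complexity of $s$ never enters Theorem 3.

**Example 2 (Idiosyncratic errors).** Let $\pi_0$ be uniform on $K$ responses. Suppose the judge's errors on distinct unordered pairs were drawn independently, with mean zero, and then fixed. Their $L^2$ norm can be of constant order, while their operator and cut norms are typically $O(K^{-1/2})$. They then contribute $O(1/K)$ to the regret in Theorem 1, with no density-ratio estimate. In Theorem 3, adding any set of such errors to $\mathcal B$ shifts the argument of $H$ by only $O(K^{-1/2})$.

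**Example 3 (Neither class is learnable).** Suppose the densities in $\mathcal P$ depend only on a content feature $F_1(U)$, and the kernels in $\mathcal B$ only on a style feature $F_2(U)$. Both features may take arbitrarily many values. Put
$$\chi^2=\sum_{a,a'}\frac{Q(F_1=a,F_2=a')^2}{Q(F_1=a)\,Q(F_2=a')}.$$
For $|f|\le1$, the map $p\mapsto Q[fp\mid F_2]$ on functions of $F_1$ is an $L^2$ contraction with Hilbert–Schmidt norm at most $\chi$. It therefore has at most $C\chi^2/\delta^2$ singular values above $\delta/(4W^2)$. By (3), the images of the $p_i$ in a monotone family are $\delta$-separated. A volume bound on the leading singular space gives
$$D(\delta)\le C\chi^2\delta^{-2}\log(2/\delta).$$
For bounded $\chi$, the cost of estimating win rates does not depend on the size of either class.

## 6 Conclusion

For learning a realizable IPO policy, an unknown human-data generator interacts only with the cyclic part of the judge's bias. Left uncorrected, that part costs its operator norm times the generator error. Correcting it takes a number of human labels governed by its cut-norm entropy.

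Some questions remain open. Theorems 3 and 4 allow polynomial changes in accuracy, and without contamination they leave the exponent of the entropy between $1/2$ and $1$. Algorithm 2 needs exact expectations under $Q$ and is not computationally efficient in general. Our constants depend on $W$ and $\beta$, and we have not treated unbounded density ratios.

## Appendix A: Theoretical Proofs

### A.1 Proofs of Theorems 1 and 2

**Lemma 1.** Let $r,r'$ be centered and bounded by $1/2$. For every policy $\pi$,
$$\mathrm{Reg}_r(\pi_{r'})\le C\|r-r'\|^2,\qquad \mathrm{Reg}_r(\pi)+\mathrm{Reg}_{r'}(\pi)\ge c\|r-r'\|^2 .$$
Both inequalities also hold at each prompt separately.

*Proof.* For scores between $r$ and $r'$, the optimal policy has ratio to $\pi_0$ in $[e^{-1/\beta},e^{1/\beta}]$. The divergence $D_{\rm KL}(\pi_{r'}\|\pi_r)$ is a second-order Taylor remainder of the log-normalizer. The relevant second derivative is the variance of $(r-r')/\beta$ under such a policy. This gives the first bound.

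For the second, KL divergence dominates squared Hellinger distance. By the triangle inequality, the sum of regrets is at least $c\|\sqrt{\pi_r/\pi_0}-\sqrt{\pi_{r'}/\pi_0}\|^2$, and hence at least $c\|\log(\pi_r/\pi_{r'})\|^2$. This logarithm is $(r-r')/\beta$ plus a function of $x$, and the two summands are orthogonal. ∎

*Proof of Theorem 1.* Write $b=(g-\tilde g)^\circ$ and $w=\mu/\hat\mu\in[W^{-2},W^2]$. For $r\in\mathcal R$, put $s=r-r_g$. The excess loss of $r$ over $r_g$ is
$$\ell_s=\frac{(\nabla s)^2-2(\nabla s)(T-\nabla r_g)}{\hat\mu\otimes\hat\mu}.$$
By (1) and the antisymmetry of $b$,
$$\mathbb E\ell_s=Q[(w\otimes w)(\nabla s)^2]-4\langle ws,b[w]\rangle .$$
The first term is at least $2W^{-4}\|s\|^2$, because $s$ is centered. Since $b[1]=0$,
$$\|b[w]\|^2=\|b[w-1]\|^2\le\mathcal E^2:=\mathbb E[\kappa_X^2\omega_X^2].$$
Thus $\mathbb E\ell_s\ge c\|s\|^2-C\mathcal E\|s\|$.

Also, $|\ell_s|\le C$ and $\mathbb E\ell_s^2\le C\|s\|^2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$,
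$$|\mathbb E_n\ell_s-\mathbb E\ell_s|\le C\Big\{\|s\|\sqrt{\frac{v+t}n}+\frac{v+t}n\Big\}\quad\text{for all }r\in\mathcal R.$$
At $\hat s=\hat r-r_g$ we have $\mathbb E_n\ell_{\hat s}\le0$. Solving the resulting quadratic inequality gives $\|\hat s\|^2\le C\{(v+t)/n+\mathcal E^2\}$. Lemma 1 completes the proof. ∎

*Proof of Theorem 2.* It suffices to give one construction for each term. Take $\tilde g=1/2$, with labels independent of everything else, and take $\hat\mu=1$. Let $\pi_0$ be uniform on $\{\pm1\}^2$, with coordinate functions $\rho$ and $\xi$.

For the first term, use $K=\lfloor v/\log2\rfloor$ equiprobable prompts and $\mu=1$. For $s\in\{\pm1\}^K$, let $g=1/2+\nabla r_s$, where
$$r_s(x,y)=a\,s_x\rho(y),\qquad a=c\min(1,\sqrt{K/n}).$$
The cyclic bias is zero. Changing one sign changes the sample law by at most $Cna^2/K$ in KL divergence. Regret is additive over prompts, so Assouad's lemma and Lemma 1 give expected regret at least $ca^2$.

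For the second term, use $100n^2$ equiprobable prompts with independent uniform signs $s_x$. Let $\mu=1+s_x\omega\xi$ and $\theta=\kappa\omega/(1+\omega^2)$. Compare $g=1/2+b$ with $g=1/2+h$, where
$$b=s_x\kappa(\rho\otimes\xi-\xi\otimes\rho),\qquad h=\theta(1+\xi\otimes\xi)\nabla\rho .$$
Both kernels are bounded by $2\kappa\le1/2$. The kernel $b$ is cyclic, with operator norm $\kappa$. The kernel $h$ has $Sh=\theta\rho$, and its cyclic part $\theta\{(\rho\xi)\otimes\xi-\xi\otimes(\rho\xi)\}$ has operator norm $\theta\le\kappa$. Take $\mathcal R=\{0,\theta\rho\}$.

Averaging over $s_x$ gives
$$\mathbb Ep=1+\omega^2\xi\otimes\xi,\qquad \mathbb E[pb]=\kappa\omega(1+\xi\otimes\xi)\nabla\rho=h\,\mathbb Ep .$$
Hence the two experiments have the same law, conditional on the $n$ prompts being distinct. That event has probability at least $0.99$. By Lemma 1, the expected regret is at least $c\theta^2$ in one of the experiments. ∎

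### A.2 From Monotone Families to Partitions

The next lemma turns the absence of large monotone families into a small partition. It is related to convexified packing (Artstein et al., 2004) and to the entropy duality of Hu et al. (2022). Its last step is the perceptron argument. Definition (3) is symmetric in the two classes, and we apply it to any two sets of kernels.

**Lemma 2.** Let $\mathcal A,\mathcal A'$ be compact sets of kernels bounded by $W^2$, and let $|f|\le1$. Suppose every $\delta$-monotone family in $\mathcal A\times\mathcal A'$, for $f$ or for $-f$, has at most $M$ members. Then $\mathcal A$ can be partitioned into at most $(2M+1)^{W^8/\delta^2}$ cells such that
$$\max_{l\in\mathcal A'}|Q[f(k-k')l]|\le4\delta$$
whenever $k$ and $k'$ lie in the same cell.

*Proof.* Fix a kernel $z$ and $f'\in\{f,-f\}$. For each $k\in\mathcal A$, choose $l(k)\in\mathcal A'$ maximizing $Q[f'(k-z)l]$. Among the pairs $(k,l(k))$, take a maximal $\delta$-monotone family $(k_i,l_i)$ for $f'$.

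By maximality, each $k$ has an index $i$ with $Q[f'(k-k_i)(l(k)-l_i)]<\delta$. By the choice of $l_i$, we also have $Q[f'(k_i-z)(l(k)-l_i)]\le0$. Adding these gives
$$Q[f'(k-z)l_i]>Q[f'(k-z)l(k)]-\delta .$$
Let $\Psi(z)$ be the set of kernels $f'l_i$, over both choices of $f'$. It has at most $2M$ members, and
$$\max_{\psi\in\Psi(z)}Q[\psi(k-z)]\ge\max_{l\in\mathcal A'}|Q[f(k-z)l]|-\delta\quad\text{for all }k\in\mathcal A. \tag{4}$$

Given $k$, start from $z=0$. While some $\psi\in\Psi(z)$ has $Q[\psi(k-z)]>\delta$, take the first such $\psi$ and replace $z$ by $z+\delta W^{-4}\psi$. Each step lowers $Q[(k-z)^2]$ by at least $\delta^2W^{-4}$, and the initial value is at most $W^4$. There are therefore at most $W^8/\delta^2$ steps.

Group the members of $\mathcal A$ by their sequence of choices. This gives the stated number of cells. Members of one cell share a final $z$, and by (4) each has $\max_l|Q[f(k-z)l]|\le2\delta$. ∎

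### A.3 Proofs of the Upper Bounds in Theorems 3 and 4

**Lemma 3.** Let $\mathcal F_0\subset\mathcal F$ be finite and $0<\epsilon\le1/2$. Run Algorithm 2 on an $\eta$-contaminated sample with $J=\lceil W^4\log(1/\epsilon)\rceil$ and $\delta=2^{-J}\epsilon$. Put
$$K=W^8\delta^{-2}\log\{2M(\delta;\mathcal P,\mathcal M)+1\}.$$
With probability at least $3/4$,
$$\max_{f\in\mathcal F_0}|\hat\theta(f)-Q[fg]|\le C\Big\{\epsilon+\eta+\sqrt{\frac{K+\log|\mathcal F_0|}{n}}\Big\}.$$

*Proof.* Let $\vartheta=1-W^{-4}$. Each factor $1-\hat p_j/W^2$ takes values in $[0,\vartheta]$ and belongs to $2\mathcal F$. Hence $|\phi_j|\le\vartheta^j$ and $2^{-j}\phi_j\in\mathcal F$. Lemma 2, applied to $2^{-j}\phi_j$, gives $|\mathcal P_{\phi_j,j}|\le e^K$.

Consequently, whatever the data, $\phi_j$ lies in a fixed set of at most $|\mathcal F_0|e^{jK}$ kernels. For each of them, the algorithm uses at most $e^{2K}+1$ sample averages, all of functions bounded by $\vartheta^j$. Apply Hoeffding's inequality and a union bound to the uncontaminated sample. Contamination moves each average by at most $2\eta\vartheta^j$. So with probability at least $3/4$, for every $j$, all stage-$j$ averages are within
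$$\Delta_j=\vartheta^j\Big\{C\sqrt{\frac{\log|\mathcal F_0|+(j+2)K}{n}}+2\eta\Big\}$$
of their means.

Work on this event. Let $p_*\in\mathcal P_{\phi_j,j}$ be within $4\cdot2^j\delta$ of $p$. The criterion in step 2 is at most $\Delta_j+4\cdot2^j\delta$ at $p_*$, and therefore also at $\hat p_j$. Evaluating both criteria at the maximizer for $\hat p_j-p_*$ gives
$$|\hat p_j-p|_{\phi_j}\le2\Delta_j+12\cdot2^j\delta .$$

The recursion for $\phi_j$ telescopes:
$$Q[fg]=W^{-2}\sum_{j<J}Q[\phi_j\hat p_jg]+Q[\phi_Jg].$$
Since $\mathbb E_n[\phi_jZ]$ is within $\Delta_j$ of $Q[\phi_jpg]$,
$$|\hat\theta(f)-Q[fg]|\le\sum_{j<J}(3\Delta_j+12\cdot2^j\delta)+\vartheta^J\le3\sum_{j\ge0}\Delta_j+13\epsilon .$$
Summing the series proves the lemma. ∎

For both theorems, let $\mathcal M$ be the set of preference functions in $\mathcal G+\mathcal B$. Condition (3) is unchanged by translating $\mathcal B$, so
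$$\log M(\delta;\mathcal P,\mathcal M)\le v+\log M(\delta;\mathcal P,\mathcal B).$$
Note also that $\delta\ge\epsilon^C$ in Lemma 3.

*Upper bound in Theorem 4.* We have $\mathbb P(\pi\succ\pi')=9Q[fg]$, where $f=\{\pi/(3\pi_0)\}\otimes\{\pi'/(3\pi_0)\}\in\mathcal F$. Apply Lemma 3 with $c\epsilon$ in place of $\epsilon$. ∎

*Proof of Theorem 3(i).* Take $\mathcal P=\mathcal P_W$. Since $fp/W^2\in\mathcal F$, condition (3) implies $\|b_i-b_j\|_\square\ge\delta/(2W^2)$. Hence
$$\log M(\delta;\mathcal P_W,\mathcal B)\le H\{\delta/(2W^2)\}.$$

Because $\mathcal B$ is cyclic, the set $\mathcal R=\{r_{g'}:g'\in\mathcal M\}$ has at most $e^v$ members. Apply Lemma 3 to $\mathcal F_0=\{(r-r')\otimes1:r,r'\in\mathcal R\}$. With the stated sample size, this estimates every $\langle r-r',r_g\rangle$ within $c\epsilon$.

Choose $\hat r\in\mathcal R$ whose corresponding inner products are all within $c\epsilon$ of the estimates. The true score is one such choice. Taking $r=\hat r$ and $r'=r_g$ gives $\|\hat r-r_g\|^2\le2c\epsilon$. By Lemma 1, $\mathrm{Reg}(\pi_{\hat r})\le\epsilon$. ∎

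### A.4 Hiding a Covariance

We now construct a prior under which the covariance of generator and bias is indistinguishable from a fixed change in preferences. The conditioning step follows the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

We also use Marton's (1986) inequality. If $P_*$ is a product law on $n$ coordinates, then any law $P$ can be coupled with $P_*$ so that the expected number of differing coordinates is at most $\sqrt{nD_{\rm KL}(P\|P_*)/2}$.

**Lemma 4.** There is a constant $C_0$ with the following property. Let $n,L,q$ be positive integers with $\log M\ge C_0Lqn$. For $i\le M$, let $z_i,z_i'$ map $\mathcal X\times\mathcal Y$ into $[0,1]$, and let $b_i$ be antisymmetric with $|b_i|\le1/6$. Then there is a law $\Lambda$ on $\{1,\dots,M\}$, with no atom above $1/2$, such that independent $I,I'\sim\Lambda$ satisfy:

(a) $\mathrm{Var}\,Q[fb_I]\le C(1/L+1/q)$ whenever $|f|\le1$.

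(b) Suppose $\mu_i=(1-z_i)\alpha_0+z_i\alpha_1$ is admissible for every $i$, where $\alpha_0,\alpha_1$ are functions into $[0,W]$ that may depend on $\Lambda$. The family $z_i'$ may be used instead of $z_i$. Put $p_i=\mu_i\otimes\mu_i$, and define pointwise
$$h=\mathrm{Cov}(p_I,b_I)/\mathbb Ep_I .$$
Consider
$$\text{Experiment 0: }(p,g)=(p_I,\tfrac12+b_I),\qquad\text{Experiment 1: }(p,g)=(p_I,\tfrac12+h+b_{I'}).$$
If $L\ge C_0\min(n,\eta^{-2})$, there are adversaries against which every test based on an $\eta$-contaminated sample of size $n$ has error probabilities summing to at least $0.9$.

The kernel $h$ is antisymmetric and is a difference of two weighted averages of the $b_i$. Thus $|h|\le1/3$, and both experiments are valid.

*Proof.* **Step 1: conditioning.** Start with $I$ uniform. Given $I$, draw independent copies $V_1,V_2,\dots$ of the following vector. It consists of $U\sim Q$ and five conditionally independent variables:

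- four Bernoulli variables with means $z_I(X,Y_1)$, $z_I(X,Y_2)$, $z'_I(X,Y_1)$ and $z'_I(X,Y_2)$;
- a variable $B\in\{\pm1/6\}$ with mean $b_I(U)$.

Write $\mathrm{Ent}$ for Shannon entropy, and set
$$\iota_t=\mathrm{Ent}(V_{t+1}\mid V_{1:t})-\mathrm{Ent}(V_1\mid I).$$
This is the mutual information between $I$ and $V_{t+1}$ given $V_{1:t}$. It is nonincreasing by exchangeability, and $0\le\iota_t\le\log32$.

Let $m_0=\lceil8W^2n\rceil$ and $m=qm_0$. Some $t\in\{0,m,\dots,(L-1)m\}$ has $\iota_t-\iota_{t+m}\le(\log32)/L$. Given $V_{1:t}$, consider the divergence of the law of the next $m$ vectors from the product of its marginals. By the chain rule, its expectation is
$$\sum_{j<m}(\iota_t-\iota_{t+j})\le\frac{m\log32}{L}.$$
It therefore exceeds $7m/L$ with probability at most $1/2$.

The information about $I$ in $V_{1:t}$ is at most $Lm\log32$. Choose $C_0$ so that $\log M\ge20Lm$. By Fano's inequality, the largest posterior atom has expectation at most
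$$\frac{Lm\log32+\log2}{\log M}\le0.21 .$$
It therefore exceeds $1/2$ with probability at most $0.42$.

Some posterior $\Lambda$ avoids both bad events. From now on, $I\sim\Lambda$. If $\mathbb M_j$ denotes the resulting law of $j$ vectors, then
$$D_{\rm KL}(\mathbb M_m\|\mathbb M_1^{\otimes m})\le7m/L,\qquad D_{\rm KL}(\mathbb M_{m_0}\|\mathbb M_1^{\otimes m_0})\le7m_0/L. \tag{5}$$
The second bound follows from the first, because divergence from a product law is superadditive over blocks.

**Step 2: part (a).** Let $G$ be the average of $f(U)B$ over $m$ vectors, minus its mean. Under the product law, Hoeffding's lemma gives $\mathbb E\exp(mG^2)\le2$. The variational formula for KL divergence and (5) then give
$$m\,\mathbb E_{\mathbb M_m}G^2\le7m/L+\log2 .$$
Since $\mathbb E[G\mid I]=Q[fb_I]-\mathbb EQ[fb_I]$, Jensen's inequality proves (a).

**Step 3: simulating the experiments.** Let $\mathbb M'$ be the law of $m_0$ vectors in which the variables $B$ use $I'$ instead of $I$. Under $\mathbb M'$, the Bernoulli variables are independent of the $B$'s given the $U$'s. The divergence of $\mathbb M'$ from the product of its marginals is thus a sum of two terms. Each is at most $7m_0/L$, by (5) and data processing.

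Let $A_1,A_2$ be the two Bernoulli variables for the chosen family. Keep each vector with probability
$$W^{-2}\alpha_{A_1}(X,Y_1)\,\alpha_{A_2}(X,Y_2).$$
Under $\mathbb M_{m_0}$, give a kept vector a label $Z$ with mean $1/2+B$. Under $\mathbb M'$, use mean $1/2+B+h(U)$.

For every value of $I$, a vector is kept with probability $W^{-2}$. The pattern of kept positions is therefore independent of $(I,I')$, and it has the same law under both mixtures and both product laws. By Chebyshev's inequality, at least $n$ vectors are kept with probability at least $1/2$. Given such a pattern, the first $n$ kept records have exactly the sample law $P_0$ of Experiment 0, or $P_1$ of Experiment 1.

Now apply the same operations to the two product laws. In both cases the kept records are independent, and $U$ has density $\mathbb Ep_I$. The two conditional label means are
$$\frac12+\frac{\mathbb E[p_Ib_I]}{\mathbb Ep_I}\qquad\text{and}\qquad\frac12+\mathbb Eb_I+h,$$
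which agree by the definition of $h$. Call the common product law $P_*$. The chain rule over the pattern and data processing give
$$D_{\rm KL}(P_j\|P_*)\le28m_0/L\le Cn/L,\qquad j=0,1 .$$

**Step 4: part (b).** Take $C_0$ large. If $L\ge C_0n$, Pinsker's inequality puts each $P_j$ within total variation $0.05$ of $P_*$.

If instead $L\ge C_0\eta^{-2}$, Marton's inequality couples $P_j$ with $P_*$ using at most $0.05\eta n$ changes in expectation. The adversary draws the coupled sample and substitutes it whenever at most $\eta n$ records differ. By Markov's inequality, the observed law is again within $0.05$ of $P_*$.

In either case, the two observed laws are within total variation $0.1$ of each other. ∎

We will use the following consequence. If $(p_i,b_i)$ is $\delta$-monotone for $f$, and $\Lambda$ has no atom above $1/2$, then
$$Q[f\,\mathrm{Cov}(p_I,b_I)]=\tfrac12\mathbb E\,Q[f(p_I-p_{I'})(b_I-b_{I'})]\ge\delta/4. \tag{6}$$

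### A.5 Proof of the Lower Bound in Theorem 4

Suppose $n$ records suffice for accuracy $c\delta$. Take a $\delta$-monotone family of size $M=e^{D(\delta)}$ for some $f\in\mathcal F$. For a large constant $C_1$, set
$$q=\lceil C_1\delta^{-2}\rceil,\qquad L=\lceil C_1\delta^{-2}\min(n,\eta^{-2})\rceil .$$
Assume for a contradiction that $\log M\ge C_0Lqn$. Apply Lemma 4 with $z_i=z_i'=\mu_i/W$, $\alpha_0=0$ and $\alpha_1=W$. Since $f\,\mathbb Ep_I/W^2\in\mathcal F$, inequality (6) gives $\|h\|_\square\ge\delta/(4W^2)$.

We turn this into a gap in win rates. At each prompt, let $a,a'$ attain the cut norm of $h$, and write
$$a\otimes a'=4\big\{(1+\tfrac a2)\otimes(1+\tfrac{a'}2)-(1+\tfrac a2)\otimes1-1\otimes(1+\tfrac{a'}2)+1\big\}.$$
The constant integrates to zero against $h$. So one of the other three products has an integral of absolute value at least $1/12$ of that cut norm. Normalize its two factors to have $\pi_0$-mean one, and exchange them if the integral is negative. This defines policies $\pi,\pi'\le3\pi_0$ such that $f_*=(\pi/\pi_0)\otimes(\pi'/\pi_0)$ satisfies
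$$\Delta:=Q[f_*h]\ge\|h\|_\square/27\ge\delta/(108W^2).$$

Take $\mathcal G=\{1/2,1/2+h\}$. The win rate is $1/2+Q[f_*b_I]$ in Experiment 0 and $1/2+Q[f_*b_{I'}]+\Delta$ in Experiment 1. By Lemma 4(a) and Chebyshev's inequality, it is within $\Delta/5$ of its mean with probability at least $0.9$.

An estimator with accuracy $c\delta\le\Delta/5$ would thus give a test with both error probabilities at most $0.35$. This contradicts Lemma 4(b). Therefore
$$D(\delta)\le C\delta^{-4}\,n\min(n,\eta^{-2}),$$
which is the claimed bound. ∎

### A.6 Proof of Theorem 3(ii)

Here a large cut norm of $h$ is not enough. We need $h$ to have a large score, so that it changes the optimal policy.

**Step 1: a few sign functions detect the cut norm.** Let $R=\lceil\delta^{-2}\rceil$. Draw $\rho_1,\dots,\rho_R:\mathcal X\times\mathcal Y\to\{\pm1\}$ with independent uniform values. Off the diagonal $y_1=y_2$, the kernel $R^{-1}\sum_l\rho_l\otimes\rho_l$ has expected absolute value at most $\delta$. Fix a draw for which the $Q$-integral of its absolute value off the diagonal is at most $\delta$.

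We have the identity
$$1=\frac1R\sum_l(\rho_l\otimes1)\nabla\rho_l+\frac1R\sum_l\rho_l\otimes\rho_l .$$
Every $d\in\mathcal B-\mathcal B$ vanishes on the diagonal and is bounded by $1/3$. Multiplying the identity by $d$ gives
$$\|d\|_\square\le\max_l\|(\nabla\rho_l)d\|_\square+\delta/3. \tag{7}$$

**Step 2: generators detect these kernels.** Let $\tau=(W-1)/(W+1)$. We claim that for every sign function $\rho$ and cyclic $d$,
$$\max_{p\in\mathcal P_W}|Q[(\rho\otimes1)pd]|\ge\frac{\tau^2}{32}\|(\nabla\rho)d\|_\square. \tag{8}$$

The kernel $k=(\nabla\rho)d$ is symmetric, and $Q[(\rho\otimes1)pd]=Q[pk]/2$. Let $\Phi_x$ be the quadratic form of $k$ at prompt $x$, and let $N_x$ be its cut norm there. By polarization, some $a$ with $|a|\le1$ has $|\Phi_x(a)|\ge N_x/2$. Since $d$ is cyclic, $\Phi_x(1)=0$, and so
$$\Phi_x(1+\tau a)+\Phi_x(1-\tau a)=2\tau^2\Phi_x(a).$$
Dividing $1\pm\tau a$ by its $\pi_0$-mean, which is at most $2$, gives an admissible ratio. One of these two ratios has $|\Phi_x(\mu)|\ge\tau^2N_x/8$.

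Split the prompts by the sign of $\Phi_x(\mu)$. Keep this ratio on the part that contributes more in absolute value, and use $\mu=1$ on the rest. This proves (8).

**Step 3: a large monotone family.** Set $\delta_1=\tau^2\delta/240$. Let $M$ be the largest size of a $\delta_1$-monotone family in $\mathcal P_W\times\mathcal B$ for any of the multipliers $\pm\rho_l\otimes1$.

Apply Lemma 2 with $\mathcal A=\mathcal B$ for each $l$, and take the common refinement of the $R$ partitions. By (7) and (8), any difference $d$ with $\|d\|_\square\ge\delta$ has $|Q[(\rho_l\otimes1)pd]|\ge5\delta_1$ for some $l$ and $p$. So kernels at cut distance at least $\delta$ lie in different cells, and
$$H(\delta)\le C\delta^{-4}\log(2M+1). \tag{9}$$

Fix a family $(\mu_i\otimes\mu_i,b_i)_{i\le M}$ of this size, with multiplier $\rho\otimes1$. Let $\mu_i'$ be $\rho\mu_i$ minus its $\pi_0$-mean at each prompt. Then $|\mu_i'|\le2W$.

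Suppose $n$ records suffice for regret $c\delta^6$. Set $q=1$ and $L=\lceil C_0\min(n,\eta^{-2})\rceil$, and assume for a contradiction that $\log M\ge C_0Ln$. Obtain $\Lambda$ from Lemma 4 with
$$z_i=\mu_i/W,\qquad z_i'=1/2+\mu_i'/(4W).$$

**Step 4: the covariance has a large score.** Let bars denote $\Lambda$-means, and put
$$\xi_i=\mu_i-\bar\mu,\qquad \xi_i'=\mu_i'-\bar\mu',\qquad d_i=b_i-\bar b .$$
The functions $\xi_i$ and $\xi_i'$ are centered and bounded by $4W$. By (6) and $\mathbb Ed_I=0$,
$$\frac{\delta_1}4\le\mathbb E\langle\rho\mu_I,d_I[\mu_I]\rangle=\mathbb E\langle\rho\bar\mu,d_I[\xi_I]\rangle+\mathbb E\langle\rho\xi_I,d_I[\bar\mu]\rangle+\mathbb E\langle\rho\xi_I,d_I[\xi_I]\rangle .$$
The middle term equals $-\mathbb E\langle\bar\mu,d_I[\xi_I']\rangle$. This uses the antisymmetry of $d_I$, the identity $d_I[1]=0$, and the fact that $\rho\xi_I-\xi_I'$ depends only on $x$.

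By Cauchy–Schwarz, for one of the choices $\zeta=\xi$ or $\zeta=\xi'$, the functions
$$s_1=\mathbb E\,d_I[\zeta_I],\qquad s_2=\mathbb E\{\zeta_I\,d_I[\zeta_I]\}$$
satisfy $\max(\|s_1\|,\|s_2\|)\ge\delta_1/(12W)$.

Now replace the generators by $1+\lambda\zeta_i$. For $|\lambda|\le c$, these are admissible and have the form required in Lemma 4(b). Let $p_i^\lambda$ be their densities, and put $\Gamma=\mathrm{Cov}(p_I^\lambda,b_I)$. Using $d_I[1]=0$, $\mathbb Ed_I=0$ and $\mathbb E\zeta_I=0$, we obtain
$$S\Gamma=\lambda s_1+\lambda^2s_2,\qquad |\Gamma|\le C|\lambda|,\qquad |\mathbb Ep_I^\lambda-1|\le C\lambda^2 .$$
Thus $h=\Gamma/\mathbb Ep_I^\lambda$ differs from $\Gamma$ by at most $C|\lambda|^3$. For one of the two signs of $\lambda$, the norm of $S\Gamma$ is at least $\max(|\lambda|\|s_1\|,\lambda^2\|s_2\|)$. For that sign,
$$\|Sh\|\ge\frac{\lambda^2\delta_1}{12W}-C|\lambda|^3 .$$
Taking $|\lambda|$ to be a small constant multiple of $\delta_1$ gives $\|Sh\|\ge c\delta^3$.

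**Step 5: conclusion.** Take $\mathcal G=\{1/2,1/2+h\}$. Both experiments in Lemma 4(b) satisfy (2). Every $b_i$ is cyclic, so the score is exactly $0$ in Experiment 0 and exactly $Sh$ in Experiment 1.

By Lemma 1, if the constant in the theorem is small enough, no policy has regret at most $c\delta^6$ for both scores. The learner therefore yields a test with both error probabilities at most $1/4$. This contradicts Lemma 4(b).

It follows that $\log(2M+1)\le Cn\min(n,\eta^{-2})$. Together with (9), this gives
$$\delta^4H(\delta)\le C\,n\min(n,\eta^{-2}),$$
which proves both lower bounds in Theorem 3(ii). ∎
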